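# On Rational and Algebraic Bounds for the Maximum Likelihood Estimate of the von Mises-Fisher Concentration Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d=2\nu+2\ge2$, the maximum likelihood estimate of the von Mises-Fisher concentration parameter is $R_\nu^{-1}(\rho)$, where $R_\nu=I_{\nu+1}/I_\nu$ and $\rho<1$ is the mean resultant length. The Amos-type bounds of Hornik and Grün for this estimate leave a maximal gap of more than $1/2$ in every dimension. We give closed-form rational bounds whose gaps, uniformly in $\rho$, are at most $0.6/(d-1)^2$, at most $0.8/(d-1)^3$ if $d\ge3$, and at most $\frac12(9k/(d-1))^k$ for any chosen $k\ge1$. We then determine the logarithm of the smallest gap attainable by rational bounds of degree $n\ge4$, up to constant factors independent of $n$ and $d$. For fixed $d$, this gap is $\exp(-\Theta(n/\log n))$. Admitting roots of quadratic equations, or of equations of any fixed degree, can only change the constant in the exponent.

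*Keywords:* Inverse Langevin function; Maximum likelihood; Modified Bessel function ratio; Rational approximation; von Mises-Fisher distribution.

## 1. Introduction

Let $d\ge2$ and $\nu=d/2-1$. The *von Mises-Fisher* distribution with mean direction $\mu$ and concentration $\kappa$ has the density

$$f(x|\mu,\kappa)=\frac{(\kappa/2)^\nu}{\Gamma(\nu+1)I_\nu(\kappa)}\,e^{\kappa\mu'x}$$

relative to the uniform distribution on the unit sphere of $\mathbb R^d$. If a sample mean has length $\rho<1$, the likelihood is maximal at $\hat\kappa=R_\nu^{-1}(\rho)$, where $R_\nu=I_{\nu+1}/I_\nu$ (Schou 1978). We admit all real $\nu\ge0$ and write

$$m=2\nu+1=d-1.$$

The most widely used substitute for $R_\nu^{-1}$ is the Dhillon-Sra approximation

$$Q_\nu(\rho)=\frac{m\rho}{1-\rho^2}+\rho$$

(Banerjee, Dhillon, Ghosh, and Sra 2005). Tanabe *et al.* (2007) locate $(1-\rho^2)R_\nu^{-1}(\rho)/\rho$ between $m-1$ and $m+1$. Hornik and Grün (2012) invert inequalities of Amos (1974) and of Simpson and Spector (1984). With

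$$G^{-1}_{\alpha,\beta}(\rho)=\frac{\rho}{1-\rho^2}\Big(\alpha+\sqrt{\rho^2\alpha^2+(1-\rho^2)\beta^2}\Big)$$

and $\beta_{SS}^2=(\nu+1/2)(\nu+3/2)$, their main theorem reads

$$\max\big(G^{-1}_{\nu,\nu+2},\,G^{-1}_{\nu+1/2,\beta_{SS}}\big)\le R_\nu^{-1}\le G^{-1}_{\nu+1/2,\nu+3/2}.\tag{1}$$

By the *gap* of a pair of bounds we mean the supremum of their difference over $0\le\rho<1$. The gap in Equation 1 is $1/2+1/m$, and it is approached as $\rho\to1-$.

Sharper inequalities for $R_\nu$ itself have since been found by Ruiz-Antolín and Segura (2016), Segura (2021, 2023), and Segura and Suzuki (2026a,b). These bounds are algebraic functions of fixed degree, and hence so are their inverses. Peng *et al.* (2026) prove a uniform $O(\nu^{-3})$ error bound for a truncated large-order expansion of $R_\nu$. For the inverse, Nonnenmacher and Sahani (2024) derive closed-form approximations from a differential equation. The case $d=3$ is the inverse Langevin function, for which many rational approximations have been proposed (e.g., Jedynak 2015) and whose complex singularities were studied by Rickaby and Scott (2018).

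In this paper, we bound $R_\nu^{-1}$ directly, so that no bound for $R_\nu$ has to be inverted. Section 2 gives closed-form rational bounds with gap $O(m^{-k})$ for every $k$. We then ask how small the gap can be for formulas of a given size.

Let $\mathcal A_{n,q}$ be the set of continuous $f:[0,1)\to\mathbb R$ which satisfy $H(\rho,f(\rho))=0$ for some nonzero polynomial $H$ of degree at most $n$ in its first and at most $q$ in its second argument. The case $q=1$ gives the rational functions of degree at most $n$, and $q=2$ allows for solving a quadratic equation. Let $\Delta_{n,q}(\nu)$ be the infimum of the gaps of pairs of bounds for $R_\nu^{-1}$ taken from $\mathcal A_{n,q}$, and put

$$\Phi=\Phi(n,m)=n\,\frac{\log(2+m/n)}{\log(2+n/m)}.$$

In Sections 3 and 4 we show that for all $\nu\ge0$, $n\ge4$ and $q\ge1$,

$$e^{-C_q\Phi}\le\Delta_{n,q}(\nu)\le\Delta_{n,1}(\nu)\le e^{-\Phi/C},\tag{2}$$

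where $C$ is absolute and $C_q$ depends only on $q$. We do not determine the best constants. It follows that every family of algebraic bounds of fixed degree, including those above, has a larger maximal error than our rational bounds of a suitable fixed degree, in all dimensions simultaneously.

Several of our tools have earlier origins. Comparison arguments for Riccati equations are used by Ruiz-Antolín and Segura (2016) and Segura (2021), and the differential equation for the inverse is equivalent to that of Nonnenmacher and Sahani (2024). Geometric clustering at a singular endpoint and the logarithmic integral in Section 4 go back to Newman (1964). That very fast rational approximation forces single-valuedness is a principle due to Gonchar (1972).

## 2. Closed-Form Bounds

Write $R=R_\nu$ and $K=R_\nu^{-1}$. The function $R$ maps $[0,\infty)$ onto $[0,1)$ and satisfies

$$R'(\kappa)=1-R(\kappa)^2-mR(\kappa)/\kappa,\qquad R'(0)=1/(m+1)\tag{3}$$

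(Schou 1978). Moreover $R'(\kappa)>0$, since this is the variance of the density proportional to $e^{\kappa x}(1-x^2)^{\nu-1/2}$ on $(-1,1)$. Let

$$u=\frac{1-\rho^2}{1+\rho^2},\qquad h=u(1-u^2),\qquad b=\frac{\rho h}{1-\rho^2}=\frac{4\rho^3}{(1+\rho^2)^3}.$$

Then $b\le1/2$ and $bu=\frac12u(1-u^2)^{3/2}\le3\sqrt3/32$. Define $c$ by

$$K(\rho)=\frac{\rho}{1-\rho^2}\big(m+c(u)\big).\tag{4}$$

By Equation 3, $c=K/(\rho K')>0$, and $c$ extends continuously to $u=1$ with $c(1)=1$. Since $\rho\,du/d\rho=-(1-u^2)$, logarithmic differentiation of Equation 4 gives $1/c=1/u-(1-u^2)c'/(m+c)$. Thus $\mathcal N[c]=0$, where

$$\mathcal N[g]=(g-u)(m+g)-hgg'.$$

**Lemma 1.** *Let $0<u_1\le1$, and let $g$ be positive and continuously differentiable on $(0,u_1]$. If $\mathcal N[g]>0$ on $(0,u_1)$ and $g(u_1)\ge c(u_1)$, then $g>c$ on $(0,u_1)$. The same holds with these three inequalities reversed.*

*Proof.* We have $\mathcal N[g]/g=g+m-u-mu/g-hg'$, and $g-mu/g$ increases with $g$. Hence $(g-c)'<0$ wherever $g\le c$. If there were such a point, $g-c$ would decrease strictly from there on and be negative at $u_1$. The reversed case is symmetric. □

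For a positive function $W$ of $u$, let

$$F_W(\rho)=\frac{m\rho}{1-\rho^2}+\frac{\rho}{1+\rho^2}+\frac{4\rho^3(1-\rho^2)}{(1+\rho^2)^4\,W}.$$

This is Equation 4 with $c$ replaced by $g=u+uh/W$, for which $g(1)=1$. Substitution gives $\mathcal N[g]=(uh/W)D_W$, where

$$D_W=m-W+5u^3-2u+\frac{uh}{W}\Big(4u^2-1+\Big(1+\frac hW\Big)W'\Big).\tag{5}$$

By Lemma 1, $F_W$ is an upper bound if $D_W>0$ on $(0,1)$, and a lower bound if $D_W<0$ there.

**Theorem 1.** *Let $\nu\ge0$ and $0<\rho<1$. Then*

$$F_{m+3u^2}(\rho)<R_\nu^{-1}(\rho)<\min\big(F_{m-2/3}(\rho),\,Q_\nu(\rho)\big),$$

*and $F_{m-2/3}(\rho)-F_{m+3u^2}(\rho)<0.6/m^2$.*

*Proof.* For $W=m+3u^2$ we have $uh/W\le1/9$, because $1+3u^2-9uh=(1-3u^2)^2$. The large parenthesis in Equation 5 is therefore less than $4u^2+6u$, and

$$\frac{D_W}{u(1-u)}<\frac{4u^4+10u^3+6u^2}{1+3u^2}-(5u+2)=\frac{4u^4-5u^3-5u-2}{1+3u^2}<0.$$

For $W=m-2/3\ge1/3$, we use $2u-5u^3<0.49$ and $uh(1-4u^2)<0.056$. (The maxima are at $u^2=2/15$ and $u^2=(5-\sqrt{13})/12$.) They give $D_W>2/3-0.49-0.168>0$.

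Next, $Q_\nu$ corresponds to $g=1-\rho^2=2u/(1+u)$, for which $\mathcal N[g]=(g-u)(m-g)>0$. Finally,

$$F_{m-2/3}-F_{m+3u^2}\le\frac{3\sqrt3}{32}\cdot\frac{11/3}{(m-2/3)(m+3)}<\frac{0.6}{m^2}.\qquad\square$$

To compare with Equation 1, write each of its bounds as $\rho(m+g)/(1-\rho^2)$. The upper bound has $g(m+g)=(m+1)(1-\rho^2)$, so that $g>1-\rho^2$. The Simpson-Spector bound has $g(m+g)=m(1-\rho^2)/2$, so that $g<u$. Theorem 1 thus strictly improves both for all $\nu\ge0$ and $0<\rho<1$.

The bound $G^{-1}_{\nu,\nu+2}$ has $(1+u)(m+g)(1+g)=4(m+1)u$. For $g=u+uh/(m+3u^2)$, the inequality $m+3u^2\le m+1+2u$ shows that the left side exceeds the right by more than $(1-u)^2(m-3u-3u^2-u^3)$. Hence this bound is also improved whenever $m\ge7u$, in particular for all $\rho$ if $\nu\ge3$. For small $\nu$ and $\rho$ it can be the better lower bound, and may then be retained.

For later use, we note that Theorem 1 implies

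$$u<c<1-\rho^2,\qquad c-u<3uh/m.\tag{6}$$

**Theorem 2.** *Let $\nu\ge1/2$, $0<\rho<1$ and $V=m+5u^3-2u$. Then*

$$F_{V+3/m}(\rho)<R_\nu^{-1}(\rho)<F_{V-1/(5m)}(\rho),$$

*and the two bounds differ by less than $0.8/m^3$.*

*Proof.* For $W=V+\theta$ with constant $\theta$, Equation 5 becomes

$$WD_W=-\theta W+uh(19u^2-3)+uh^2(15u^2-2)/W.$$

The second term is a cubic in $u^2$ with critical points $(22\pm\sqrt{313})/57$, and lies in $(-0.11,2.17)$. Also $uh^2(15u^2-2)$ lies in $(-0.02,0.86)$, since $u^3(2-15u^2)<0.02$, $h<0.385$ and $u^3h\le4/27$. Recall that $V>m-1/2$, and that now $m\ge2$.

For $\theta=3/m$ we have $W\ge\max(2.9,\,47m/48)$, so that $WD_W<-2.9+2.17+0.3<0$. For $\theta=-1/(5m)$ we have $W\ge0.7m>1$, so that $WD_W>0.14-0.11-0.02>0$. The bounds differ by at most $(3\sqrt3/32)(3.2/m)/(0.7m\cdot47m/48)<0.8/m^3$. □

For $d=100$, the gap is thus below $10^{-6}$, against $0.51$ in Equation 1.

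To obtain arbitrary order, define polynomials in $u$ by $p_1=1$ and

$$\tilde p_j=\big(j-(j+3)u^2\big)p_j+hp_j',\qquad p_{j+1}=\tilde p_j+(1-u^2)\Big(p_j+\sum_{i=1}^{j-1}p_i\tilde p_{j-i}\Big).\tag{7}$$

Thus $p_2=2-5u^2$, $p_3=7-42u^2+44u^4$, and in general $\deg p_j\le2j-2$. Let

$$S_k(\rho)=\frac{m\rho}{1-\rho^2}+\frac{\rho}{1+\rho^2}+b\sum_{j=1}^{k-1}p_j(u)\Big(\frac um\Big)^j.$$

This is a rational function of $\rho$ of degree at most $6k-2$.

**Theorem 3.** *Let $\nu\ge0$, $k\ge1$ and $0\le\rho<1$. Then*

$$\big|R_\nu^{-1}(\rho)-S_k(\rho)\big|\le\frac b2\Big(\frac{9ku}{m}\Big)^k\le\frac14\Big(\frac{9k}{m}\Big)^k.$$

*Proof.* Let $a_j$ be the sum of the absolute values of the coefficients of $p_j$. A monomial $u^l$ in $p_j$ contributes $(j+l)u^l-(j+l+3)u^{l+2}$ to $\tilde p_j$. The corresponding sum for $\tilde p_j$ is therefore at most $(6j-1)a_j$, and

$$a_{j+1}\le(6j+1)a_j+(6j-2)\sum_{i=1}^{j-1}a_ia_{j-i}.$$

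Since $\sum_{i=1}^{j-1}i!(j-i)!\le4(j-1)!$, induction yields $a_j\le6^{j-1}j!\le(3j)^j/3$.

Put $\tau=u/m$, $x=3k\tau$ and $E=(3x)^k/2$, so that $|p_j|\tau^j\le x^j/3$ for $j\le k$. We have to show that $g_-\le c\le g_+$, where

$$g_\pm=u+h\sum_{j=1}^{k-1}p_j\tau^j\pm hE.$$

By Equation 6, $0\le c-u\le hx$, which settles the case $k=1$. It also settles the case $x\ge1/3$, because then

$$x+\sum_{j=1}^{k-1}\frac{x^j}3\le(3x)^k\Big(\frac13+\frac16\Big)=E.$$

Now let $k\ge2$ and $u\le u_1=\min(1,m/(9k))$. Then $x\le1/3$, $E\le1/2$ and $g_\pm\ge u/3$, and we know that $g_-\le c\le g_+$ at $u_1$. For $g=u+h\sum_{j=1}^kp_j\tau^j$,

$$\frac{\mathcal N[g]}{mh}=\sum_{j=1}^kp_j\tau^j-\Big(1+(1-u^2)\sum_{i=1}^kp_i\tau^i\Big)\Big(\tau+\sum_{j=1}^k\tilde p_j\tau^{j+1}\Big).$$

This identity holds for $g_\pm$ if $p_k$ is replaced by the constant $\pm(9k)^k/2$ and $\tilde p_k$ is changed accordingly. By Equation 7, the terms in $\tau,\dots,\tau^{k-1}$ cancel, and we obtain

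$$\pm\frac{\mathcal N[g_\pm]}{mh}\ge E-\frac{x^k}{3}-\sum_{\substack{0\le i,j\le k\\ i+j\ge k}}\alpha_i\gamma_j.$$

Here $\alpha_0=1$, $\gamma_0=x/3$, $\alpha_k=E$ and $\gamma_k=xE$, while $\alpha_j=x^j/3$ and $\gamma_j=2x^{j+1}/3$ for $0<j<k$.

The terms with $i=k$ add up to at most $7E/18$, and so do those with $j=k>i$. The others add up to at most $(k-1)x^k/9$. The right side is therefore at least $\frac29E\,(1-(k+2)3^{-k})>0$, and Lemma 1 applies. □

## 3. Rational Bounds of Given Degree

For fixed $\nu$, the uniform error bound in Theorem 3 does not tend to zero as $k\to\infty$. We obtain convergent bounds by using $S_k$ only near $\rho=1$. In this section, implied constants are absolute.

Let $\lambda_1<\lambda_2<\cdots$ be the positive zeros of $J_\nu$. We use the expansion

$$R(\kappa)=\sum_{j\ge1}\frac{2\kappa}{\lambda_j^2+\kappa^2}\tag{8}$$

(Watson 1995, Section 15.41). Let $\mathbb H=\{\operatorname{Re}\kappa\ge0\}$, $T=(1-R)/(1+R)$ and $\tilde R(x)=R(ix)/i$. By Equation 8, $\operatorname{Re}R$ has the sign of $\operatorname{Re}\kappa$. Hence $T$ is analytic on $\mathbb H$, with $|T|<1$ in the interior and $|T|=1$ on the imaginary axis. Equation 3 becomes

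$$T'=-2T+\frac m{2\kappa}(1-T^2).\tag{9}$$

**Lemma 2.** *We have $\lambda_1>m/2$ and $0<\tilde R<1$ on $(0,m/2]$. For $|\kappa|\le m/4$ we have $|R(\kappa)|\le4|\kappa|/(3m)$. For $\kappa\in\mathbb H$,*

$$|1-T(\kappa)|\le\frac{8|\kappa|}m,\qquad 1-|T(\kappa)|^2\ge\frac{m\operatorname{Re}\kappa}{|\kappa+m|^2}.$$

*Proof.* On $(0,\lambda_1)$, $\tilde R$ increases from $0$ to $\infty$ with $0<\tilde R'=1+\tilde R^2-m\tilde R/x$. So $\tilde R(x)=1$ requires $x>m/2$. The bound for $|R|$ now follows from Equation 8 and $\sum2/\lambda_j^2=1/(m+1)$. The bound for $|1-T|$ follows from $|1-T|\le2\min(1,|R|)$.

The Schwarz-Pick lemma at the points $\kappa$ and $m$ gives $1-|T(\kappa)|^2\ge4R(m)\,m\operatorname{Re}\kappa/|\kappa+m|^2$. Here $R(m)>1/3$, since $K(1/3)<3m/4$ by Equation 6. □

**Lemma 3.** *There is an absolute $\eta_0\in(0,1/2)$ such that for all $\nu\ge0$ and $0\le\rho_0<1$, $K$ extends analytically to the disc $|\rho-\rho_0|<\eta_0(1-\rho_0)$ and is $O(m/(1-\rho_0))$ there.*

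*Proof.* Let $\kappa_0=K(\rho_0)$ and $s=m+\kappa_0$. By Equations 4 and 6,

$$\frac12\le\frac{s(1-\rho_0)}m\le2,\qquad R'(\kappa_0)=\frac{(1-\rho_0^2)c}{m+c}\ge\frac{(1-\rho_0)^2}{2m}\ge\frac m{8s^2}.$$

We claim that $1-R=O(m/s)$ on the disc $|\kappa-\kappa_0|\le s/20$. If $\kappa_0\le m/8$, the disc lies in $|\kappa|\le m/4$ and Lemma 2 applies. Otherwise its points satisfy $|\arg\kappa|\le\pi/6$ and $|\kappa|\ge s/18$. Equation 8 then gives $|R(\kappa)|\le\sqrt2R(|\kappa|)\le\sqrt2$. Integrating $(e^{2\kappa}T)'=e^{2\kappa}m(1-T^2)/(2\kappa)$ along the segment from $\kappa/2$ to $\kappa$ gives

$$|T(\kappa)|\le e^{-\operatorname{Re}\kappa}+O(m/|\kappa|)=O(m/s).$$

The claim follows from $1-R=T(1+R)$.

The function $z\mapsto(s/m)(R(\kappa_0+sz/20)-\rho_0)$ is thus analytic and $O(1)$ on the unit disc. It vanishes at $0$ with derivative at least $1/160$. By Cauchy's estimates and Rouché's theorem, it has an analytic inverse, with values in the unit disc, on a disc of absolute radius about $0$. Rescaling gives the lemma. □

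**Theorem 4.** *There is an absolute constant $C$ such that $\Delta_{n,1}(\nu)\le e^{-\Phi(n,m)/C}$ for all $\nu\ge0$ and $n\ge4$.*

*Proof.* If $r$ approximates $K$ with error at most $\varepsilon$, then $r\pm\varepsilon$ are bounds with gap $2\varepsilon$. It therefore suffices to construct approximations.

Let $k\ge m$ be an integer, $y=1-\rho$ and $y_j=2^{-j}$. Let $L$ be the least integer with $y_L\le m/(18ek)$, so that $L=O(\log(2k/m))$. Put $r_L=S_k$. As $u\le2y$, Theorem 3 gives

$$|K-r_L|\le e^{-k}(y/y_L)^k,\qquad0<y\le1.\tag{10}$$

Regard $f=K-m\rho/(1-\rho^2)$ as a function of $y$. It has values in $[0,1)$ by Equation 6. For $0\le j<L$, let $Y_j=[y_j/4,\min(2y_j,1)]$. By Lemma 3, $f$ is analytic and $O(m/y_j)=O(k)$ in a Bernstein ellipse of $Y_j$ with an absolute parameter $\vartheta>1$.

By Bernstein's theorem, the Chebyshev partial sum of degree $l$ then has error $O(k\vartheta^{-l})$ on $Y_j$ (Trefethen 2013, Theorem 8.2). So there are an absolute integer $A$ and polynomials $P_j$ of degree at most $Ak$ with $|f-P_j|\le e^{-k}$ on $Y_j$. Put $r_j=m\rho/(1-\rho^2)+P_j$. Since $|P_j|\le2$ on $Y_j$, Chebyshev's bound for the growth of polynomials gives

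$$|K-r_j|\le\big(A_1\max(1,y/y_j)\big)^{Ak},\qquad0<y\le1,\tag{11}$$

with an absolute $A_1$.

For a large absolute integer $A_2$, let

$$\chi_0=1,\qquad\chi_j=\frac1{1+(y/y_j)^{A_2k}}\quad(1\le j\le L),\qquad\chi_{L+1}=0.$$

The weights $\omega_j=\chi_j-\chi_{j+1}$, $0\le j\le L$, are non-negative and add up to one. For $j<L$, we have $\omega_j\le(y_j/y)^{A_2k}$ if $y>2y_j$, and $\omega_j\le2^{-A_2k}$ if $y<y_j/4$. Also $\omega_L\le\min(1,(y_L/y)^{A_2k})$. By Equations 10 and 11, we can choose $A_2$ so that $\omega_j|K-r_j|\le e^{-k}$ for all $j$ and $y$. Hence $r=\sum_j\omega_jr_j$ satisfies

$$|K-r|\le(L+1)e^{-k},\qquad\deg r=O(k\log(2k/m)).$$

Take $k=\lfloor\gamma n/\log(2n/m)\rfloor$ with a small absolute $\gamma>0$. If $n\ge C_0m$ with a large absolute $C_0$, then $k\ge m$, $\deg r\le n$ and $2(L+1)e^{-k}\le e^{-k/2}$. As $\Phi=O(k)$, the theorem follows in this range.

If $4\le n<C_0m$, take instead $k=\lfloor n/(18C_0+9)\rfloor$. Then $6k-2\le n$ and $9k/m\le1/(2+m/n)$. For $k\ge1$, Theorem 3 gives the gap $\frac12(2+m/n)^{-k}$, which suffices because $n=O(k)$. For $k=0$, $n$ is bounded and $\Phi=O(\log 2m)$. We can then use the bounds $S_1\le K\le S_1+1/(2m)$, which have degree $4$ and follow from Theorem 1. □

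For $n<C_0m$, these bounds are in closed form. For larger $n$, their coefficients involve Chebyshev coefficients which have to be computed once for each $\nu$ and $n$.

## 4. Algebraic Bounds

We now show that Theorem 4 has the correct exponent up to a constant factor, even if algebraic functions are admitted. A very accurate algebraic approximation would nearly solve the differential equation for $K$ on some circle around $\rho=1$, and would return to its initial value after at most $q$ turns. We will see that near-solutions cannot return. In this section, implied constants depend only on $q$.

Let $\mathcal K(\phi)=K(\tanh(\phi/2))=\frac12(m+c)\sinh\phi$, where now $u=1/\cosh\phi$. Equation 3 becomes

$$\mathcal K'\,(2-m\sinh\phi/\mathcal K)=1,$$

so that $\mathcal K'=(m+c)/(2c)$. Equation 6 and $\mathcal N[c]=0$ give $0<c'(u)<6$. Hence, for $\phi>0$,

$$\tfrac12m\sinh\phi\le\mathcal K\le m\sinh\phi,\qquad1\le\mathcal K'\le m\cosh\phi,\qquad|\mathcal K''|\le3m\cosh\phi.\tag{12}$$

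The propagation of errors in Equation 9 is governed by

$$w(\kappa)=\operatorname{Re}\int_1^\kappa\Big(2+\frac{mT(s)}s\Big)ds,\qquad\kappa\in\mathbb H\setminus\{0\}.$$

**Lemma 4.** *The function $w(\kappa)-m\log|\kappa|$ has Lipschitz constant at most $10$. The function $v(x)=w(ix)$ satisfies $|xv'(x)|\le m$ for $x>0$, increases on $(0,m/2]$, and has oscillation $O(\log2m)$ on $[m/2,\infty)$.*

*Proof.* The first assertion follows from $|1-T|\le8|\kappa|/m$. Write $T(ix)=e^{-i\theta(x)}$. By the definition of $w$ and Equation 9,

$$v'=\frac mx\cos\theta,\qquad\theta'=2-\frac mx\sin\theta.$$

On $(0,m/2]$ we have $\cos\theta=(1-\tilde R^2)/(1+\tilde R^2)>0$. On $[m/2,m/2+1]$ we have $|v'|\le2$. For $x\ge m/2+1$ we have $4/(m+2)\le\theta'\le4$ and

$$\big|(v+\log\theta')'\big|=\frac{m|\sin\theta|}{x^2\theta'}\le\frac m{x(2x-m)}.$$

The integral of the last expression over this range is $\log(m/2+1)$. □

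For $\beta>0$, put

$$\Lambda(\beta)=\begin{cases}m\sqrt\beta+\log(2m/\beta),&\beta<1,\\ me^\beta,&\beta\ge1.\end{cases}$$

**Lemma 5.** *Let $\nu\ge0$, $\beta>0$ and $M\ge1$. Let $z:\mathbb R\to\mathbb C\setminus\{0\}$ be continuously differentiable with a period $\ell\in(0,2\pi q]$, with $z(0)$ real and $|z'|\le M$. Define $N$ by*

$$z'(\psi)\Big(2-\frac{m\sinh(\beta+i\psi)}{z(\psi)}\Big)=i\big(1+N(\psi)\big).\tag{13}$$

*If $|z(0)-\mathcal K(\beta)|\le\eta$ and $|N|\le\eta$ everywhere, then $\eta M\ge e^{-O(\Lambda(\beta))}$.*

*Proof.* Write $\Lambda=\Lambda(\beta)$ and $\delta=e^{-C_1\Lambda}/M$, and suppose that $\eta\le e^{-C_2\Lambda}\delta$. We derive a contradiction when first $C_1$ and then $C_2$ are chosen large, depending only on $q$. Each of $2$, $m$, $1/\beta$ and $e^\beta$ is at most $e^{2\Lambda}$. We may therefore assume that $\delta M$ times any fixed product of their powers is small.

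Wherever $|z|\ge m\cosh\beta$, Equation 13 gives $|z'|\le2$. By Equation 12, it follows that $|z|=O(me^\beta)$.

Let $t=e^{-\beta-i\psi}$ and $\xi=T(z)-t$. Since $T(\mathcal K(\phi))=e^{-\phi}$, Equation 12 gives $|T'|\le1$ on the positive axis. As $z(0)>0$, we have $|\xi(0)|\le\eta<\delta$. Let $[0,\psi^*]$ be the largest initial part of $[0,\ell]$ on which $z\in\mathbb H$ and $|\xi|\le\delta$. On this interval $|T(z)|\le e^{-\beta/2}$, so that by Lemma 2,

$$\operatorname{Re}z>0,\qquad|z|\ge m(1-e^{-\beta/2})/8.\tag{14}$$

*Step 1: $\operatorname{Im}z>0$ on $(0,\psi^*]$.* Suppose that $z(\psi)$ is real for some $\psi\in[0,\psi^*]$. Then $z(\psi)=\mathcal K(\beta')$ with $|e^{-\beta'}-t|\le\delta$, and

$$2-\frac{m\sinh\beta'}{z}=\frac1{\mathcal K'(\beta')}\ge\frac{e^{-\beta}}{2m},\qquad|\sinh\beta'-\sinh(\beta+i\psi)|\le2\delta e^{2\beta}.$$

By Equation 14, the parenthesis on the left of Equation 13 has argument close to zero. Thus $\operatorname{Im}z'(\psi)>0$ at every zero of $\operatorname{Im}z$ in $[0,\psi^*]$, so that $\psi=0$ is the only such zero. Since $z(\ell)$ is real, we also obtain $\psi^*<\ell$.

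*Step 2: for $0\le\psi_1\le\psi_2\le\psi^*$,*

$$w(z(\psi_1))\le w(z(\psi_2))+O(\Lambda).\tag{15}$$

Let $\beta_0<1$ be a small positive constant depending on $q$. For $\beta\ge\beta_0$, both $m/|z|$ and $|z|/(me^\beta)$ are $O(1)$. By Lemma 4, $w(z)$ then has oscillation $O(me^\beta)=O(\Lambda)$.

Let $\beta<\beta_0$. Then $|z|=O(m)$ and $1-|T(z)|^2=O(\beta)$, so Lemma 2 gives $\operatorname{Re}z=O(m\beta)$. By Step 1, $z-i|z|=O(m\beta)$. Put $x_0=\frac m2e^{-\sqrt\beta}$ and $X=\min(|z|,x_0)$. Lemma 4 shows that

$$w(z)=v(|z|)+O(m\beta)=v(X)+O(\Lambda).$$

Since $0\le xv'(x)\le m$ on $(0,x_0]$, it remains to show that $\log X(\psi_1)\le\log X(\psi_2)+O(\sqrt\beta)$.

This is clear if $X(\psi_2)=x_0$. Otherwise, replace $\psi_1$ by the last point of $[\psi_1,\psi_2]$ at which $|z|=x_0$, if there is one. We may thus assume that $|z|\le x_0$ on $[\psi_1,\psi_2]$. There,

$$\big|z^2+|z|^2\big|=2|z|\operatorname{Re}z=O(m^2\beta),\qquad\lambda_j^2-|z|^2\ge\tfrac14m^2\big(1-e^{-2\sqrt\beta}\big).$$

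Termwise comparison in Equation 8 gives $R(z)/z=(1+O(\sqrt\beta))\,\tilde R(|z|)/|z|$. With $\varrho=(1-t)/(1+t)$ and $\beta_0$ small, it follows that

$$\log\tilde R(|z|)=\log|R(z)|+O(\sqrt\beta)=\log|\varrho|+O(\sqrt\beta).$$

As $|z|<\lambda_1$ and $\operatorname{Im}z\ge0$, Equation 8 also gives $\operatorname{Im}R(z)\ge0$. Hence $\operatorname{Im}T(z)\le0$, which forces $\sin\psi\ge-3\delta$. Therefore

$$\frac d{d\psi}\log|\varrho|=\frac{\cosh\beta\,\sin\psi}{|\sinh(\beta+i\psi)|^2}\ge-O(\delta/\beta^2).$$

So $\log\tilde R(|z|)$ decreases by at most $O(\sqrt\beta)$ from $\psi_1$ to $\psi_2$. The same holds for $\log|z|$, because $\tilde R(x)/x$ is increasing. This proves Equation 15.

*Step 3: the contradiction.* Equation 13 can be written as

$$\Big(-2t+\frac m{2z}(1-t^2)\Big)z'=t'-itN.$$

Together with Equation 9, this gives

$$\xi'=-Z\xi-itN,\qquad Z=\Big(2+\frac{mT(z)}z\Big)z'-\frac{m\xi z'}{2z}.$$

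The last term of $Z$ is $O(1)$ on $[0,\psi^*]$, by Equation 14 and the choice of $\delta$. By Equation 15, $\operatorname{Re}\int_{\psi_1}^{\psi^*}Z\ge-O(\Lambda)$ for all $\psi_1\in[0,\psi^*]$. Variation of constants now yields

$$|\xi(\psi^*)|\le e^{O(\Lambda)}(1+2\pi q)\,\eta<\delta$$

for large $C_2$. As $\operatorname{Re}z(\psi^*)>0$ and $\psi^*<\ell$, this contradicts the maximality of $\psi^*$. □

**Lemma 6.** *Let $G:\mathbb R\to\mathbb C$ be analytic and not identically zero, with $\sum_{j=0}^ra_jG^{r-j}=0$, where $r\le q$ and $a_0=1$. Suppose that each $a_j$ either vanishes identically, or is continuous and zero-free with $\log|a_j|$ of oscillation at most $\Omega$. Then $G$ has no zeros, and $\log|G|$ has oscillation $O(1+\Omega)$.*

*Proof.* After division by a power of $G$, the last coefficient is zero-free, and hence so is $G$. At each point, the largest term of the sum is at most $q$ times the second largest in modulus. Thus $\big|(j-i)\log|G|-\log|a_j/a_i|\big|\le\log q$ for some $i<j$ depending on the point. The range of $\log|G|$ is connected and is covered by at most $q^2$ intervals of length $2\Omega+2\log q$. □

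**Theorem 5.** *For every $q\ge1$ there is a constant $C_q$ such that for all $\nu\ge0$, $n\ge1$ and $f\in\mathcal A_{n,q}$,*

$$\sup_{0\le\rho<1}\big|f(\rho)-R_\nu^{-1}(\rho)\big|\ge e^{-C_q\Phi(n,m)}.$$

*Proof.* Let

$$B=\begin{cases}[\sigma,2\sigma]\ \text{ with }\sigma=(n/(2m))^2,&n\le m,\\ [1,\,2+\frac12\log(n/m)],&n>m.\end{cases}$$

In the first case, $\Phi$ is of order $n\log(2m/n)$ and $m\sqrt\beta\le n$ on $B$. In the second, $\Phi$ is of order $n/\log(2n/m)$ and $me^\beta\le e^2\sqrt{mn}$ on $B$. In both cases, $\Lambda(\beta)=O(\Phi)$ for $\beta\in B$, and each of $2$, $n$, $m$, $1/|B|$, $1/\beta$ and $e^\beta$ is at most $e^{O(\Phi)}$.

Suppose that $|f-K|\le\varepsilon=e^{-C_q\Phi}$ with $C_q$ large. The function $\zeta(\phi)=f(\tanh(\phi/2))$ is then positive on $B$. With $t=e^{-\phi}$ we have $\rho=(1-t)/(1+t)$, so on $B$ it satisfies an equation $H(t,\zeta)=0$ of degrees at most $n$ and $q$. We may take $H$ square-free and not divisible by $\zeta$.

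Call $t\ne0$ *exceptional* if the leading coefficient, the constant coefficient or the discriminant of $H(t,\cdot)$ vanishes. Elsewhere, the roots $\zeta_1,\dots,\zeta_r$ are distinct, nonzero and locally analytic in $\phi$.

Let $G$ be one of

$$\zeta',\qquad\zeta'',\qquad N=\zeta'\,(2-m\sinh\phi/\zeta)-1.$$

Since $\zeta'=tH_t/H_\zeta$, we can write $G=U_1(t,\zeta)/U_2(t,\zeta)$ with polynomials of degree $O(n)$ in $t$ and $O(1)$ in $\zeta$, where $U_2$ is a product of powers of $t$, $\zeta$ and $H_\zeta$. Let $G_i$ be the value of $G$ on the branch $\zeta_i$. Taking the resultant in $\zeta$ of $H$ and $U_2Y-U_1$ shows that

$$\prod_{i=1}^r(Y-G_i)=\sum_{j=0}^ra_j(t)Y^{r-j}$$

with rational functions $a_j$ of degree $O(n)$. For all three choices of $G$, and all $a_j$ not identically zero, add the nonzero zeros and poles of $a_j$ to the exceptional points. There are $O(n)$ exceptional points in total.

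Let $\Omega(\beta)$ be the largest oscillation of any of these $\log|a_j|$ on the circle $|t|=e^{-\beta}$. A zero or pole $t_0\ne0$ contributes at most $\log\coth(|\beta+\log|t_0||/2)$ times its multiplicity. We have

$$\coth(|x|/2)\le1+\frac2{|x|},\qquad\int_{-\infty}^\infty\log\coth(|x|/2)\,dx=\frac{\pi^2}2.$$

The mean of $\Omega$ over $B$ is therefore $O(n\log(1/\sigma))$ if $n\le m$, and $O(n/|B|)$ if $n>m$. In both cases it is $O(\Phi)$.

The values of $\beta$ whose circles contain an exceptional point divide $B$ into $O(n)$ intervals. On each of them, $\zeta$ is analytic and, as in the proof of Lemma 6, $\zeta''$ is either identically zero or zero-free. So $\zeta'$ is monotone there. For large $C_q$, more than half of $B$ lies at distance greater than $\sqrt\varepsilon$ from all endpoints of these intervals. Choose such a point $\beta$ with $\Omega(\beta)=O(\Phi)$.

By monotonicity, $\zeta'(\beta)$ lies between the left and right difference quotients of $\zeta$ with step $\sqrt\varepsilon$. Hence

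$$|\zeta'(\beta)-\mathcal K'(\beta)|\le\sqrt\varepsilon\,\big(2+\sup_B|\mathcal K''|\big).$$

With Equation 12, this gives $|\zeta'(\beta)|\le e^{O(\Phi)}$ and $|N(\beta)|\le e^{O(\Phi)}\sqrt\varepsilon$.

Now continue $\zeta$ analytically along the line $\operatorname{Re}\phi=\beta$, and put $z(\psi)=\zeta(\beta+i\psi)$. One turn around the circle permutes the roots, so $z$ has a period of at most $2\pi q$. By Lemma 6, the estimates for $\zeta'$ and $N$ hold on the whole line, with larger implied constants. (If one of these functions vanishes identically, there is nothing to prove for it.)

Lemma 5 thus applies with $M=e^{O(\Phi)}$ and $\eta=e^{O(\Phi)}\sqrt\varepsilon$, and gives $\sqrt\varepsilon\ge e^{-O(\Phi)}$. The implied constant does not depend on $C_q$, so this is false for large $C_q$. □

**Corollary 1.** *Equation 2 holds for all $\nu\ge0$, $n\ge4$ and $q\ge1$. In particular, for fixed $\nu$ and $q$,*

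$$\Delta_{n,q}(\nu)=\exp\big(-\Theta(n/\log n)\big),\qquad n\to\infty.$$

*Proof.* The error of either bound in a pair is at most the gap, so Theorems 4 and 5 apply. □

For $\nu=1/2$, this shows that no sequence of rational approximations to the inverse Langevin function has a uniform absolute error on $[0,1)$ which decreases geometrically in the degree.

**Corollary 2.** *Fix $n$ and $q$, and for each $\nu\ge0$ let $f_\nu\in\mathcal A_{n,q}$ have maximal error $\varepsilon_\nu$ as an approximation to $R_\nu^{-1}$. There are $k$ and $n'$, depending only on $n$ and $q$, such that the gap $\frac12(9k/m)^k$ of Theorem 3 is $o(\varepsilon_\nu)$ as $\nu\to\infty$, and $\Delta_{n',1}(\nu)<\varepsilon_\nu$ for all $\nu\ge0$.*

*Proof.* By Theorem 5, $\varepsilon_\nu\ge(2m)^{-A}$ with $A$ depending only on $n$ and $q$, so any $k>A$ will do. Distinguishing the cases $m\ge n'^2$ and $m<n'^2$ shows that $\Phi(n',m)/\log(2m)\to\infty$ as $n'\to\infty$, uniformly in $m\ge1$. Theorem 4 then provides $n'$. □
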